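# Markov Boundary Discovery without the Linearity Condition: A Distribution-Free Hall–Li Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridge regularized linear models put no weight outside the Markov boundary when the explanatory variables satisfy a linearity condition. The condition is usually defended with the theorem of Hall and Li, which covers neither discrete data nor sparse dependence. We determine what happens for every distribution with bounded boundary variables. Suppose the response depends arbitrarily on $d$ noisy random linear combinations of $k$ variables. We show that the largest weight ridge regression can give to any other variable is governed, from above and below, by how well that variable's linear residual can be predicted from a copy of the boundary blurred by Gaussian noise of variance about $k/d$. The main step is a comparison theorem: for every bounded prior and every target, noisy random projections are as informative as additive Gaussian noise, up to a constant factor in the signal-to-noise ratio. For weakly dependent binary boundaries, it follows that thresholded ridge regression selects almost the whole boundary and nothing else when $d+\log p=o(\sqrt k)$, however nonlinearly the other $p-k$ variables depend on the boundary.

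**Keywords:** Markov boundary, ridge regularization, linearity condition, random projections, noise stability

## 1. Introduction

Investigators often read the large coefficients of a linear model as a list of causally relevant variables. Strobl and Visweswaran (2015) gave this practice a theoretical basis. They showed that a ridge regularized linear model (RRLM) with penalty $\lambda\beta^T\Sigma\beta$ selects a subset of the Markov boundary, provided that $E(X|\eta^TX)$ is linear, where $\eta$ spans the central dimension reduction subspace. The argument descends from Brillinger (1982) and Li and Duan (1989).

Linearity for every $\eta$ forces an elliptical distribution (Eaton 1986). The case for RRLMs therefore rests on the approximate linearity of most projections, discovered by Hall and Li (1993) and developed by Leeb (2013) and Steinberger and Leeb (2018). These theorems give sufficient conditions only. They require a density, nearly Gaussian moments of a Gram matrix, and a number of indices at most logarithmic in the number $p$ of variables. They also draw $\eta$ uniformly in $\mathbb R^p$, so that every variable enters the indices. They are thus silent about the variables outside a Markov boundary.

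In this paper, we fix an arbitrary set of $k$ variables and draw only their effects at random. The indices carry Gaussian noise, as in the liability models of genetics. The link is arbitrary and may be chosen after the effects are seen. We characterize the worst-case weight of each variable for any number of indices, with no density, independence or thin-shell assumption. The resulting guarantees concern large boundaries. They complement algorithms for boundaries of logarithmic size (Chandrasekaran and Klivans 2025).

Our main tool compares random linear measurements with additive Gaussian noise. For independent coordinates in the proportional limit, such an equivalence is known as the decoupling principle (Guo and Verdú 2005, Reeves and Pfister 2019). Our version loses a constant factor, but it holds for every bounded prior, in every dimension, and for every function of the signal.

The proof borrows two ideas. The first is to compare channels through $\chi^2$ information under all priors and then tensorize, as in the theory of less noisy channels (Polyanskiy and Wu 2017, Makur and Polyanskiy 2018). The second is the two-copy computation for noisy projections, used by Reeves (2016). That computation does not control the tails of a measurement. We handle the tails by simulating them from further measurements, which yields a recursion that can be closed.

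## 2 Background

### 2.1 Notation

We write $Y$ for the response and $X\in\mathbb R^p$ for the explanatory variables, with covariance matrix $\Sigma$. The set $M$ contains $k\ge2$ of them. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. All Gaussian noises are independent of each other and of the quantities they perturb. The constant $C$ may change between lines. Unless stated otherwise, it depends only on the noise level $\sigma>0$.

### 2.2 Markov Boundaries and Index Models

**Definition 2.2.1: Markov boundary.** The set $M$ is a Markov blanket of $Y$ if $Y\perp\!\!\!\perp X\,|\,X_M$. It is a Markov boundary if it is minimal with this property. ∎

**Definition 2.2.2: Admissible response.** Let $\eta\in\mathbb R^{p\times d}$ have rows $\eta_j$ that vanish for $j\notin M$. Put
$$W=\eta^TX+\sigma\xi,\qquad \xi\sim N(0,I_d).$$
A response $Y$ is admissible if $Y\perp\!\!\!\perp(X,\xi)\,|\,W$. Its conditional law given $W$ may depend on $\eta$ and on the law of $X$. ∎

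The set $M$ is a Markov blanket of every admissible response. Our bounds hold for all of them, and in particular for those whose boundary is $M$.

When $\Sigma$ is positive definite, let $\tilde X=\Sigma^{-1}(X-EX)$ and $\omega_j^2=\operatorname{Var}\tilde X_j$. The variable $\tilde X_j$ is a multiple of the residual from the linear regression of $X_j$ on the other variables. It is uncorrelated with $X_i$ for $i\ne j$, and $E\tilde X_jX_j=1$. The minimizer of $E(Y-\alpha-\beta^TX)^2+\lambda\beta^T\Sigma\beta$ satisfies
$$(1+\lambda)\beta^*=E(\tilde XY).\tag{E1}$$

### 2.3 Gaussian Analysis

Let $Z$ be a standard Gaussian vector and $H_m$ the $m$th Hermite tensor. We use the following facts (Janson 1997, Borell 1975).

**Proposition 2.3.1.** For a polynomial $g$ and a symmetric $m$-tensor $A$,
$$E[\langle A,H_m(Z)\rangle g(Z)]=\langle A,E\nabla^mg(Z)\rangle,\qquad Eg(Z)^2=\sum_j\frac{\|E\nabla^jg(Z)\|^2}{j!}.$$
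The $L^4$ norm of $\langle A,H_m(Z)\rangle$ is at most $3^{m/2}\sqrt{m!}\,\|A\|$. ∎

**Proposition 2.3.2.** If $\mathbb P(Z\in\mathcal A)\ge1/2$, then with probability at least $1-e^{-L}$ some point of $\mathcal A$ lies within distance $\sqrt{2L}$ of $Z$. ∎

## 3 Theoretical Results

### 3.1 Summary

We make three assumptions:

(1) $\Sigma$ is positive definite.

(2) The variables in $M$ take values in $[-1,1]$.

(3) The rows $\eta_j$, $j\in M$, are independent $N(0,I_d/k)$ vectors, independent of $X$.

Then $\eta^TX=\Theta U$, where $\Theta$ is a $d\times k$ standard Gaussian matrix and $U=X_M/\sqrt k$ lies in the unit ball. We compare two ways of observing such a vector.

**Definition 3.1.1: Measurement and blurred copy.** Let $U$ be any random vector in the unit ball of $\mathbb R^k$. A measurement of $U$ is a pair $O=(\theta,y)$, where $\theta\sim N(0,I_k)$ and $y=\theta\cdot U+N(0,\sigma^2)$. We write $O^d$ for $d$ measurements that are independent given $U$. A blurred copy of strength $s$ is
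$$G_s=\sqrt s\,(U,|U|^2)+Z,\qquad Z\sim N(0,I_{k+1}).$$
For a square integrable variable $f$ defined jointly with $U$, let $v(A)=\operatorname{Var}E(f|A)$. The noise stability of $f$ is $N_f(s)=v(G_s)$. ∎

Our main result, Theorem 3.3.1, states that
$$N_f(d/C)\le v(O^d)\le N_f(Cd)+e^{-d}\operatorname{Var}f .$$
Theorem 3.3.3 gives a version of the upper bound for all but an exponentially small fraction of matrices $\Theta$. Theorem 3.4.1 then identifies the worst-case squared weight of $X_j$ with the noise stability of $\tilde X_j$. Theorems 3.5.3 and 3.6.1 recover almost all of a weakly dependent boundary, first with the squared loss and then with general convex Lipschitz losses.

### 3.2 A Single Measurement

Replacing $f$ by $E(f|U)-Ef$ leaves $v$ unchanged. In this subsection we therefore assume that $f=f(U)$ and $Ef=0$. For any statistic $\psi$ of an observation $A$, we then have
$$(E[f\psi])^2\le v(A)\,E\psi^2.\tag{E2}$$

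**Lemma 3.2.1.** Let $\nu=1+\sigma^2$ and $s_0=1/(600\nu^2)$. Then $v(G_{s_0})\le v(O)$.

**Proof.** Put $V=|U|^2+\sigma^2$. Take $m,l\ge0$, $n=m+2l$, and a symmetric $m$-tensor $A$ of norm one. Define
$$\psi=\frac{2^l\,l!}{n!}\langle A,H_m(\theta)\rangle\,y^n.$$
Given $U$, the variable $y$ is $N(0,V)$. Proposition 2.3.1 therefore gives $E(\psi|U)=\langle A,U^{\otimes m}\rangle V^l$.

Since $(4n-1)!!\le16^n(n!)^2$, the $L^4$ norm of $y^n$ is at most $(4\nu)^{n/2}\sqrt{n!}$. Hölder's inequality and $m!\,(l!)^2\le n!$ give $(E\psi^2)^{1/2}\le(12\nu)^{n/2}\le(12\nu)^{m+l}$. By (E2),
$$\|E[f\,U^{\otimes m}V^l]\|\le(12\nu)^{m+l}\,v(O)^{1/2}.$$

Let $\bar U=(U,V)$. The tensor $\bar U^{\otimes r}$ consists of $2^r$ blocks of this form, so $\|E[f\bar U^{\otimes r}]\|\le(17\nu)^rv(O)^{1/2}$. Put $u=\bar U-E\bar U$. Since $|E\bar U|\le2\nu$, binomial expansion gives
$$\|E[fu^{\otimes r}]\|\le(19\nu)^rv(O)^{1/2}.$$

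Observing $G_s$ is equivalent to observing $\sqrt s\,u+Z$. Its likelihood ratio against the standard Gaussian measure $\gamma$ is $\Lambda(z)=\exp(\sqrt s\,z\cdot u-s|u|^2/2)$. As $Eu=0$ and $E|u|^2\le2$, Jensen's inequality gives $E\Lambda(z)\ge e^{-s}$. Hence
$$v(G_s)=\int\frac{(E[f\Lambda])^2}{E\Lambda}\,d\gamma\le e^s\sum_{r\ge1}\frac{s^r}{r!}\|E[fu^{\otimes r}]\|^2\le e^s\big(e^{361\nu^2s}-1\big)v(O).$$
At $s=s_0$ the coefficient of $v(O)$ is less than one. ∎

The reverse comparison is harder. We first bound a Gaussian kernel norm of $f$. Let $U'$ be an independent copy of $U$, and put
$$\kappa(t)=E\big[f(U)f(U')e^{-t|U-U'|^2/2}\big].$$

**Lemma 3.2.2.** If $s\ge2t>0$, then $\kappa(t)\le2e^{3t^2/s}\,v(G_s)$.

**Proof.** Expanding $e^{tU\cdot U'}$ shows that $\kappa(t)^{1/2}$ is the supremum of $E[fe^{-t|U|^2/2}h(U)]$ over polynomials
$$h(x)=\sum_m\frac{t^{m/2}}{\sqrt{m!}}\langle A_m,x^{\otimes m}\rangle,\qquad\sum_m\|A_m\|^2\le1,$$
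with symmetric $A_m$. We construct an unbiased estimator of $e^{-t|x|^2/2}h(x)$ from $G_s$, given $U=x$.

Gaussian smoothing is invertible on polynomials. Thus some polynomial $\hat h$ satisfies $E\hat h(x+Z'/\sqrt s)=h(x)$ for all $x$, where $Z'$ consists of the first $k$ coordinates of $Z$. The Cauchy–Schwarz inequality gives
$$\|\nabla^jh(x)\|^2\le\sum_l\frac{t^{j+l}(j+l)!}{(l!)^2}|x|^{2l}.$$
For $|x|\le1$, Proposition 2.3.1 now yields
$$\begin{aligned}E\hat h(x+Z'/\sqrt s)^2&=\sum_j\frac{\|\nabla^jh(x)\|^2}{j!\,s^j}\le\sum_l\frac{(t|x|^2)^l}{l!}\sum_j\binom{j+l}{j}\Big(\frac ts\Big)^j\\&=\frac1{1-t/s}\exp\Big(\frac{t|x|^2}{1-t/s}\Big)\le2e^{t|x|^2+2t^2/s}.\end{aligned}$$

The last coordinate of $G_s$ independently provides $r=|x|^2+N(0,1/s)$. The statistic $\exp(-tr/2-t^2/(8s))$ has mean $e^{-t|x|^2/2}$ and second moment $e^{-t|x|^2+t^2/(4s)}$. The product of the two statistics has the required mean, and its second moment is at most $2e^{3t^2/s}$. Apply (E2). ∎

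Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and define
$$q(\theta,y)=E\varphi_\sigma(y-\theta\cdot U),\qquad q_f(\theta,y)=E[f\varphi_\sigma(y-\theta\cdot U)].$$
Integrals of these functions are taken against $\gamma(d\theta)\,dy$, so $v(O)=\int q_f^2/q$. The next lemma controls the region where $q$ is small.

**Lemma 3.2.3.** Let $|a|\le1$ and $\ell(\theta,y)=y-\theta\cdot a$. Then
$$\int\ell^2\,q_f^2/q\le3(4+\sigma^2)\,v(O^4).$$

**Proof.** Take measurements $O_1,\dots,O_4$, viewed as vectors in $\mathbb R^{k+1}$, and an independent uniform sign $\varsigma$. Put
$$\ell_i=\ell(O_i),\qquad\rho=(\ell_1^2+\ell_2^2+\ell_3^2)^{1/2},\qquad O^*=\frac\varsigma\rho\sum_{i=1}^3\ell_iO_i.$$

Condition on $U=x$. The $O_i$ are independent centered Gaussian vectors with a common density $g_x$. Each $\ell_i$ has variance $\tau(x)=|x-a|^2+\sigma^2\le4+\sigma^2$. Write $O_i=c\,\ell_i+O_i^\perp$, where $c$ is a fixed vector and $O_i^\perp$ is independent of $\ell_i$. Then
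$$O^*=c\,\varsigma\rho+\frac\varsigma\rho\sum_{i=1}^3\ell_iO_i^\perp.$$
The last term has the law of $O_1^\perp$ and is independent of $\varsigma\rho$. By the formula for the $\chi_3$ density, the density of $\varsigma\rho$ at $r$ is $r^2/\tau(x)$ times that of $\ell_1$. Therefore $O^*$ has density $g_x^*=\ell^2g_x/\tau(x)$.

Write $\tau=\tau(U)$. With Lebesgue integrals in the middle expression,
$$\int\ell^2\frac{q_f^2}q=\int\frac{(E[f\tau g_U^*])^2}{E[\tau g_U^*]}=E\,\frac{E(f\tau|O^*)^2}{E(\tau|O^*)}.$$
Let $\hat f=E(f|O_1,\dots,O_4)$. Since $O_4$ and $O^*$ are independent given $U$, we have $E(f\tau|O^*)=E(f\ell_4^2|O^*)=E(\hat f\ell_4^2|O^*)$. By Cauchy–Schwarz,
$$E(f\tau|O^*)^2\le E(\hat f^2|O^*)\cdot3E(\tau^2|O^*)\le3(4+\sigma^2)\,E(\hat f^2|O^*)\,E(\tau|O^*).$$
The claim follows because $E\hat f^2=v(O^4)$. ∎

**Lemma 3.2.4.** Let $K=2\exp(45(4+\sigma^2)/\sigma^2)$ and $b=2+6/\sigma^2$. Let $T$ be $b/\sigma^2$ times a $\chi_1^2$ variable. Then
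$$v(O)\le K\,EN_f(T)+\tfrac1{30}\,v(O^4).\tag{E3}$$

**Proof.** Put $Q(\theta,y)=E(y-\theta\cdot U)^2$ and $R=90(4+\sigma^2)$. Averaging Lemma 3.2.3 over $a$ drawn from the law of $U$ gives
$$\int_{Q>R}q_f^2/q\le\frac1R\int Q\,q_f^2/q\le\tfrac1{30}\,v(O^4).$$

On $\{Q\le R\}$, Jensen's inequality gives $1/q\le\sigma\sqrt{2\pi}\,e^{R/(2\sigma^2)}$. Apply Plancherel's identity in $y$, average over $\theta$, and use Lemma 3.2.2 with $t=z^2$ and $s=bz^2$:
$$\int q_f^2=\frac1{2\pi}\int_{\mathbb R}e^{-\sigma^2z^2}\kappa(z^2)\,dz\le\frac1\pi\int_{\mathbb R}e^{-\sigma^2z^2/2}N_f(bz^2)\,dz=\frac{\sqrt{2\pi}}{\pi\sigma}EN_f(T).$$
The region $\{Q\le R\}$ thus contributes at most $K\,EN_f(T)$. ∎

### 3.3 Random Projections and Gaussian Noise

The preceding lemmas hold for every law on the ball, including every posterior law. This allows us to exchange observations one at a time.

**Theorem 3.3.1.** For each $\sigma>0$ there is a constant $C$ with the following property. For every dimension $k$, every random vector $U$ with $|U|\le1$, every square integrable $f$, and every $d\ge1$,
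$$N_f(d/C)\le v(O^d)\le N_f(Cd)+e^{-d}\operatorname{Var}f.\tag{E4}$$
More generally, for every $s\ge0$,
$$v(O^d,G_s)\le N_f(s+Cd)+e^{-d}\operatorname{Var}f.\tag{E5}$$

**Proof.** Put $\Phi(d,s)=v(O^d,G_s)$. Independent blurred copies of strengths $s$ and $s'$ are equivalent, by sufficiency, to one of strength $s+s'$. Thus $\Phi$ is nondecreasing in both arguments, and it is bounded by $\operatorname{Var}f$.

For a past observation $A$ and a fresh observation $B$, the difference $v(A,B)-v(A)$ is the mean of $v(B)$ computed under the posterior law of $U$ given $A$. Lemma 3.2.1 therefore gives $\Phi(d,s+s_0)\le\Phi(d+1,s)$. Iteration proves the lower bound in (E4).

In the same way, (E3) gives
$$\Phi(d+1,s)-\Phi(d,s)\le K\big[E\Phi(d,s+T)-\Phi(d,s)\big]+\tfrac1{30}\big[\Phi(d+4,s)-\Phi(d,s)\big].\tag{E6}$$

We absorb the last term by randomizing $d$. Let $D_n$ be a sum of $n$ independent copies of $J$, where $\mathbb P(J=j)=2^{-j-1}$ for $j\ge0$. Independently, let $S_l$ be $s$ plus a sum of $l$ independent copies of $T$. Put $a(n,l)=E\Phi(D_n,S_l)$. Fix $n\ge1$ and $l\ge0$, and define
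$$\delta_j=E\big[\Phi(D_{n-1}+j+1,S_l)-\Phi(D_{n-1}+j,S_l)\big]\ge0,\qquad\delta=\sum_j2^{-j-1}\delta_j.$$
Since $\mathbb P(J>j)=2^{-j-1}$, we have $a(n,l)-a(n-1,l)=\delta$.

Now evaluate (E6) at $(D_n,S_l)$ and average. The left side is also $\delta$. The last bracket is
$$\sum_j2^{-j-1}(\delta_j+\delta_{j+1}+\delta_{j+2}+\delta_{j+3})\le15\,\delta.$$
Hence $\delta\le2K[a(n,l+1)-a(n,l)]$, or equivalently
$$a(n,l)\le\frac{a(n-1,l)+2K\,a(n,l+1)}{1+2K}.$$

So $a$ is a bounded submartingale along the walk that decreases $n$ with probability $1/(1+2K)$ and otherwise increases $l$. Start the walk at $(n,0)$ and stop it when its first coordinate reaches zero. We obtain
$$E\Phi(D_n,s)\le EN_f(s+T_1'+\dots+T_n').$$
The $T_i'$ are independent, and each is a sum of a geometric number of copies of $T$. Their common law depends only on $\sigma$ and has a finite exponential moment.

Take $n=6d$. Then $\mathbb P(D_n<d)\le2^dE2^{-D_n}=2^d(2/3)^{6d}\le e^{-d}/2$. For large $C$, Chernoff's inequality gives $\mathbb P(\sum_iT_i'>Cd)\le e^{-d}/2$. Monotonicity and $\Phi\le\operatorname{Var}f$ now give (E5), and $s=0$ completes (E4). ∎

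The comparison extends to relative entropy. For laws $P,Q$ on the ball, let $D_A(P\|Q)$ be the relative entropy between the two resulting laws of an observation $A$.

**Corollary 3.3.2.** We have
$$D_{G_{d/C}}(P\|Q)\le D_{O^d}(P\|Q)\le D_{G_{Cd}}(P\|Q)+e^{-d}D(P\|Q).$$

**Proof.** For $0<t<1$, let $U\sim R_t=(1-t)P+tQ$ and $f=dP/dR_t$. Then $v(A)$ is the $\chi^2$ divergence between the laws of $A$ under $P$ and $R_t$. Integrate (E4), using the identity $D(P\|Q)=\int_0^1\chi^2(P\|R_t)\,dt/t$ (Nishiyama and Sason 2020). ∎

The quantity $v(O^d)$ is an average over $\Theta$. To treat many variables at once we need a tail bound. For a fixed matrix $\Theta$, write $v_\Theta=v(\Theta U+\sigma\xi)$, so that $Ev_\Theta=v(O^d)$.

**Theorem 3.3.3.** For every $L\ge1$, with probability at least $1-e^{-L}$ over $\Theta$,
$$v_\Theta\le2N_f\big(C(d+L)\big)+2e^{-L}\operatorname{Var}f.$$

**Proof.** Let $s=4L/\sigma^2$ and $v_\Theta'=v(\Theta U+\sigma\xi/\sqrt2,\,G_s)$. Apply (E5) with noise level $\sigma/\sqrt2$ and $d+\lceil L\rceil$ measurements. This gives
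$$Ev_\Theta'\le N_f\big(C(d+L)\big)+e^{-L}\operatorname{Var}f.$$
The set $\mathcal A$ on which $v_\Theta'$ is at most twice this bound has probability at least $1/2$. By Proposition 2.3.2, with probability at least $1-e^{-L}$ we can write $\Theta=\Theta_0+\Delta$, where $\Theta_0\in\mathcal A$ and $\|\Delta\|^2\le2L$.

From $G_s$ we can form $\Delta U$ plus Gaussian noise with covariance $\Delta\Delta^T/s\preceq(\sigma^2/2)I$. Add this to $\Theta_0U+\sigma\xi/\sqrt2$, and add independent noise to bring the total noise covariance to $\sigma^2I$. The result has the same joint law with $f$ as $\Theta U+\sigma\xi$. Hence $v_\Theta\le v'_{\Theta_0}$. ∎

### 3.4 Weights Outside the Markov Boundary

We return to Assumptions (1)–(3) and take $U=X_M/\sqrt k$. Write $N_j$ for the noise stability of $\tilde X_j$. The worst-case weight of $X_j$ in ridge regression is
$$B_j(\eta)=\sup\{(1+\lambda)|\beta_j^*|:\ Y\text{ admissible},\ \operatorname{Var}Y\le1\}.$$
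The linearity condition implies $B_j=0$ for all $j\notin M$. The next theorem describes $B_j$ without that condition.

**Theorem 3.4.1.** Under Assumptions (1)–(3), every $j$ satisfies
$$N_j(d/C)\le E\,B_j(\eta)^2\le N_j(Cd)+e^{-d}\omega_j^2.$$
Moreover, with probability at least $1-1/p$ over $\eta$, every $j$ satisfies
$$B_j(\eta)^2\le2N_j\big(C(d+\log p)\big)+2\omega_j^2/p^2.$$

**Proof.** Fix $\eta$. By (E1) and admissibility, $(1+\lambda)\beta_j^*=\operatorname{Cov}(E(\tilde X_j|W),Y)$. Its square is at most $\operatorname{Var}E(\tilde X_j|W)$, and a multiple of $E(\tilde X_j|W)$ attains this value. Thus $B_j^2=v_\Theta$ for $f=\tilde X_j$. Apply Theorem 3.3.1, and then Theorem 3.3.3 with $L=2\log p$ and a union bound. ∎

The natural size of a weight inside $M$ is $k^{-1/2}$. Consider a sequence of problems with $k\to\infty$, $d\ge2\log k$ and bounded $\omega_j$. Theorem 3.4.1 gives a necessary and sufficient condition for a variable to stay below this size: $EB_j^2=o(1/k)$ for every fixed multiple of $d$ indices if and only if $N_j(cd)=o(1/k)$ for every fixed $c$. The second condition involves neither projections nor links.

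### 3.5 Markov Boundary Discovery with Ridge Regression

We now verify the condition for a class of discrete boundaries. For $g:\{-1,1\}^k\to\mathbb R$, let $\partial_ig$ be half the difference between its values at $x_i=1$ and $x_i=-1$.

**Definition 3.5.1: Weak dependence.** A law $P$ on $\{-1,1\}^k$ is $\Gamma$-weakly dependent, where $\Gamma\ge1$, if every tilt $P_h(x)\propto e^{h\cdot x}P(x)$ satisfies
$$\operatorname{Var}_hg\le\Gamma\sum_iE_h(\partial_ig)^2\quad\text{for all }g.\qquad∎$$

Independent variables satisfy this with $\Gamma=1$. An Ising model proportional to $\exp(x^TJx/2+h\cdot x)$ with $0\preceq J\prec I$ satisfies it with $\Gamma=1/(1-\lambda_{\max}(J))$ (Eldan, Koehler, and Zeitouni 2022). The property passes to marginals.

**Lemma 3.5.2.** Let $X'$ be $\Gamma$-weakly dependent with at most $k$ coordinates, and let $U=X'/\sqrt k$. Then $N_f(s)\le\Gamma(s/k)\operatorname{Var}f$. If $f$ is uncorrelated with $X'$, then $N_f(s)\le2\Gamma^2(s/k)^2\operatorname{Var}f$.

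**Proof.** We use stochastic localization (Eldan 2013), and may assume that $f=f(X')$. Since $|U|$ is constant, observing $G_s$ is equivalent to observing a Brownian motion with drift $X'$ until time $s/k$. The posterior at time $t$ is a tilt. Write $m_t$ and $A_t$ for its mean and covariance, and put $c_t=\operatorname{Cov}_t(f,X')$. With $\mathsf B$ the innovation Brownian motion, the filtering equations are
$$dE_tf=c_t\cdot d\mathsf B_t,\qquad dc_t=\operatorname{Cov}_t\big(f,(X'-m_t)^{\otimes2}\big)\,d\mathsf B_t-A_tc_t\,dt.$$
Hence $N_f(s)=\int_0^{s/k}E|c_t|^2\,dt$. Weak dependence gives $A_t\preceq\Gamma I$, so $E|c_t|^2\le\Gamma\operatorname{Var}f$. This proves the first claim.

For a symmetric matrix $A$, the function $g=(x-m_t)^TA(x-m_t)$ has
$$\partial_ig=2\sum_{j\ne i}A_{ij}(x_j-m_{t,j})-2A_{ii}m_{t,i}.$$
Thus $\operatorname{Var}_tg\le4\Gamma^2\|A\|^2$. By duality, the diffusion coefficient of $c_t$ has squared norm at most $4\Gamma^2\operatorname{Var}_tf$. The drift can only decrease $|c_t|^2$. If $c_0=0$, Itô's formula gives $E|c_t|^2\le4\Gamma^2t\operatorname{Var}f$, and integration proves the second claim. ∎

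From here on, put
$$\varepsilon=(d+\log p)/k.$$

**Theorem 3.5.3.** Assume (1)–(3). Suppose that $X_M$ is $\Gamma$-weakly dependent and that $\omega_j\le\omega$ for all $j$. There are constants $C_0,C_1$, depending only on $\sigma,\Gamma,\omega$, such that the following hold with probability at least $1-4/p^2$ over $\eta$.

(a) $B_j(\eta)\le C_0\varepsilon$ for every $j\notin M$.

(b) For every admissible $Y$ with $|Y|\le1$, the vector $w=E(\xi Y)/\sigma$ satisfies
$$\max_{1\le j\le p}\big|(1+\lambda)\beta_j^*-\eta_j\cdot w\big|\le C_0\varepsilon.$$

(c) For every such $Y$ with $w\ne0$, the set $\hat M=\{j:(1+\lambda)|\beta_j^*|>C_0\varepsilon\}$ satisfies
$$\hat M\subseteq M,\qquad\frac{|M\setminus\hat M|}k\le C_1\frac{d+\log p}{|w|\sqrt k}.$$

**Proof.** We use Theorem 3.3.3 with $L=3\log p$, together with Lemma 3.5.2. The additive errors are $O(p^{-3})=O(\varepsilon^2)$. For $j\notin M$, the variable $\tilde X_j$ is uncorrelated with $X_M$. This gives (a), and also (b) for these $j$.

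For $j\in M$, put $Z_j=\eta^TX-\eta_jX_j$, which is a random projection of $X_{M\setminus j}$. The variable $\tilde X_j$ is uncorrelated with $X_{M\setminus j}$. The variable $\tilde X_jX_j$ has mean one and variance at most $\omega^2$. The same two results and a $\chi^2$ tail bound give
$$\operatorname{Var}E(\tilde X_j\,|\,Z_j+\sigma\xi)\le C\varepsilon^2,\quad\operatorname{Var}E(\tilde X_jX_j\,|\,Z_j+\sigma\xi/\sqrt2)\le C\varepsilon,\quad|\eta_j|^2\le C\varepsilon.\tag{E7}$$
We have used at most $3p$ events, each failing with probability at most $p^{-3}$.

Let $F(z)=E(Y|W=z)$ and $\bar F(z)=EF(z+\sigma\xi)$. Then $E(Y|X)=\bar F(\eta^TX)$ and $w=E\nabla\bar F(\eta^TX)$. Since $|F|\le1$, the Hessian of $\bar F$ has operator norm at most $2/\sigma^2$. Taylor's formula gives
$$E(\tilde X_jY)=E[\tilde X_j\bar F(Z_j)]+E\big[(\tilde X_jX_j-1)\,\eta_j\cdot\nabla\bar F(Z_j)\big]+\eta_j\cdot E\nabla\bar F(Z_j)+O(|\eta_j|^2).$$
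The first term equals $E[\tilde X_jF(Z_j+\sigma\xi)]$ and is $O(\varepsilon)$ by (E7). The function $\eta_j\cdot\nabla\bar F$ is the Gaussian smoothing, at level $\sigma/\sqrt2$, of a function bounded by $\sqrt2|\eta_j|/\sigma$. By (E7), the second term is therefore $O(|\eta_j|\sqrt\varepsilon)=O(\varepsilon)$. The third term is $\eta_j\cdot w+O(|\eta_j|^2)$. This proves (b).

Slabs in $\mathbb R^d$ have VC dimension $O(d)$. The uniform law of large numbers for VC classes and the bounded differences inequality (Vershynin 2018) show that, with probability at least $1-p^{-2}$,
$$\frac1k\#\{j\in M:\sqrt k\,|\eta_j\cdot e|\le r\}\le r+C\sqrt\varepsilon\quad\text{for all }|e|=1,\ r>0.\tag{E8}$$
By (b), $\hat M\subseteq M$, and every $j\in M\setminus\hat M$ has $|\eta_j\cdot w|\le2C_0\varepsilon$. Claim (c) follows from (E8), because $\sqrt\varepsilon\le\varepsilon\sqrt k$ and $|w|\le1/\sigma$. ∎

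Part (b) is Brillinger's formula for Gaussian designs, with $w$ the average gradient of the link. Here it holds coordinate by coordinate. The only requirement on the variables outside $M$ is that no variable is nearly a linear combination of the others.

### 3.6 Other Convex Losses

Strobl and Visweswaran (2015) asked what happens with the lasso. Adding a small lasso penalty to their RRLM gives recovery for a whole class of losses, including the hinge and logistic losses.

**Theorem 3.6.1.** Fix $\sigma,\Gamma,\omega,\lambda>0$. Consider a sequence of problems as in Theorem 3.5.3, with $k\to\infty$, $\Sigma\succeq\omega^{-2}I$ and $\operatorname{Var}X_j\le1$. Choose $\mu$ with $\mu/\varepsilon\to\infty$ and $\mu\sqrt k\to0$. Let $u(z,y)\ge0$ be convex and 1-Lipschitz in $z$, with $u(0,y)\le1$, and let $(\alpha^*,\beta^*)$ minimize
$$E\,u(\alpha+\beta^TX,Y)+\lambda\beta^T\Sigma\beta+\mu|\beta|_1.$$
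Then the distance from $\beta^*$ to the column space of $\eta$ tends to zero in probability, uniformly over such losses and all admissible responses. If $|\beta^*|$ stays bounded away from zero, its $k$ largest coordinates in absolute value include all but $o(k)$ members of $M$.

**Proof.** Write $\beta^*=\eta a+\zeta$ with $\zeta^T\Sigma\eta=0$. Comparison with $(0,0)$ gives $\lambda\beta^{*T}\Sigma\beta^*\le1$. With probability tending to one, the singular values of $\eta$ lie in $[1/2,2]$. Then $|a|\le C$ and $|\eta a|_1\le C\sqrt k$, where $C$ depends on the fixed parameters.

Fix $\sigma'\in(0,\sigma)$, and let $C'$ denote constants that may also depend on $\sigma'$. Realize $W$ as $W'=\eta^TX+\sigma'\xi'$ plus independent noise. Put $\alpha'=\alpha^*+\zeta^TEX$. Let $\psi$ be the right derivative of $u(\cdot,Y)$ at $\alpha'+a\cdot W'$. Then $|\psi|\le1$, and $\psi$ is admissible at noise level $\sigma'$. Convexity and the Lipschitz property give
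$$E\,u(\alpha^*+\beta^{*T}X,Y)\ge E\,u(\alpha'+a\cdot\eta^TX,Y)+\operatorname{Cov}(\zeta^TX,\psi)-2\sigma'|a|.$$

Decompose $X-EX=\Sigma_{\cdot M}\Sigma_{MM}^{-1}(X_M-EX_M)+r$. Each $r_j$ is uncorrelated with $X_M$ and has variance at most one. With probability tending to one, Theorem 3.3.3 and Lemma 3.5.2 give $\max_j|E(r_j\psi)|\le C'\varepsilon$. Likewise, Theorem 3.5.3(b) applied to $X_M$ alone gives
$$\Sigma_{MM}^{-1}\operatorname{Cov}(X_M,\psi)=\eta_Mw+e,\qquad|e|\le C'\varepsilon\sqrt k.$$
Both bounds are uniform in $\psi$. Since $\zeta^T\Sigma\eta=0$, $\zeta^T\Sigma\zeta\le1/\lambda$ and $\Sigma_{MM}\preceq\Gamma I$, they imply
$$|\operatorname{Cov}(\zeta^TX,\psi)|\le C'\varepsilon\big(\sqrt k+|\beta^*|_1\big).$$

Comparing the objective at $(\alpha^*,\beta^*)$ and at $(\alpha',\eta a)$ now yields
$$\lambda\zeta^T\Sigma\zeta\le C\sigma'+C\mu\sqrt k+C'\varepsilon\sqrt k+(C'\varepsilon-\mu)|\beta^*|_1\le C\sigma'+o(1).$$
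As $\sigma'$ is arbitrary, $|\zeta|\to0$ in probability.

For the last claim, fix $t>0$. Only $o(k)$ coordinates of $\zeta$ exceed $t/\sqrt k$ in absolute value. By (E8), all but a fraction $2t/|a|+o(1)$ of the coordinates of $\eta a$ in $M$ exceed $2t/\sqrt k$ in absolute value. Since $|a|$ is bounded away from zero, letting $t\to0$ finishes the proof. ∎

## 4 Examples

In Sections 4.1 and 4.2, the variables $\varsigma$ are independent signs with mean $1/2$. Both distributions are strictly positive and have $\Sigma=I$.

### 4.1 The Rate $d/k$ Is Attained

Let $X_M$ be uniform on $\{-1,1\}^k$, and add one variable $X_0=\varsigma X_1X_2$. With $t=s/k$, independence and comparison with the best linear predictor give
$$N_0(s)=\tfrac14\big(\operatorname{Var}E(X_1|\sqrt tX_1+Z_1)\big)^2\ge\tfrac14\Big(\frac t{1+t}\Big)^2.$$
By Theorem 3.4.1, $EB_0^2\ge(d/k)^2/C$ for $d\le k$. The dependence on $d$ in Theorem 3.5.3(a) is therefore optimal. Spurious weights can reach the size $k^{-1/2}$ of true weights once $d$ is of order $\sqrt k$.

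### 4.2 A Design on Which Ridge Regression Fails

Let $z$ be uniform on $\mathbb F_2^m$, and put $X_a=\varsigma_a(-1)^{a\cdot z}$ for each nonzero $a\in\mathbb F_2^m$. Take $M=\{a:a_1=1\}$, so that $k=2^{m-1}$.

Correlate the first $k$ coordinates of $G_s$ with the $2k$ unit vectors $k^{-1/2}((-1)^{a\cdot z'})_{a\in M}$. Each correlation is a signal term plus a standard Gaussian. By Hoeffding's inequality, with probability tending to one the signal is $(1/2+o(1))\sqrt s$ for $z'=z$ and at most $o(\sqrt s)$ for all other $z'$. At $s=64\log k$, the largest correlation therefore identifies $z$ with probability tending to one. Hence $N_a(s)\ge1/4-o(1)$ for every $a\notin M$.

By Theorem 3.4.1, $d=C\log k$ indices give $EB_a^2\ge1/4-o(1)$ for every variable outside the boundary. For a weakly dependent boundary with the same $\Sigma$, $k$, $p$ and $d$, these weights would be $O(\log k/k)$. High dimension, identity covariance and constant norm thus do not by themselves justify a causal reading of the weights.

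### 4.3 The Index Noise Cannot Be Removed

Suppose that $\sigma=0$ and $X_M$ has finite support. For almost every $\eta$, a single index determines $X_M$. Then $B_j^2=\operatorname{Var}E(\tilde X_j|X_M)$, which equals $1/4$ in Section 4.1 for every $k$. A theorem that covers discrete data and arbitrary links needs some smoothing of the indices.

## 5 Discussion

We have replaced the linearity condition by a two-sided criterion. A variable outside the Markov boundary can receive a large ridge weight precisely when its linear residual remains predictable after the boundary is heavily blurred. Weakly dependent boundaries have no such residuals, so ridge regression recovers nearly all of the boundary. Boundaries that redundantly encode a hidden state can have many. The comparison theorem behind these conclusions does not involve regression, and it applies equally to compressed sensing with an arbitrary bounded prior.

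The results have several limitations. First, they concern population solutions, and we report no experiments. Second, they require bounded boundary variables, Gaussian effects and noisy indices. The theorems of Hall and Li and their successors condition on noiseless indices, so they are not special cases of ours. Third, the exact criterion is for the squared loss; for other losses we prove sufficiency only. Finally, the constant in the upper bound grows like $\exp(O(\sigma^{-2}))$ as $\sigma\to0$ and is too large for numerical use. We do not know whether it can be made polynomial in $1/\sigma$.
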